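# Regret Decomposition for Decentralized Planning: Counterexamples and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual regret reduces regret minimization in a sequential problem to many small problems. Banerjee and Kraemer state that in a decentralized POMDP, one such problem per policy tree node is enough, and they deduce that their algorithm REMIT converges to a Nash equilibrium. We show that the decomposition theorem and both convergence theorems are false as stated, so none of them has a proof at full strength. The counterexamples have horizon two and can be checked by hand. We then correct the definition of node regret and prove the decomposition for every Dec-POMDP by a short telescoping argument. The original inequality follows under two additional hypotheses, neither of which can be dropped. We also prove corrected convergence statements. The correction makes the cost exponential in the actions as well as the observations, and we show that the intended combination of cost and regret bound is unattainable unless P = NP.

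**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory

**Keywords:** Dec-POMDPs, counterfactual regret, imperfect recall

## INTRODUCTION

Decentralized partially observable Markov decision processes (Dec-POMDPs) describe teams whose members act on private observations. Since optimal planning is intractable, local search methods settle for a Nash equilibrium [10]. Banerjee and Kraemer [3] proposed to find one by adapting counterfactual regret minimization (CFR) [15]. CFR keeps a regret vector for each action-observation history, whereas their algorithm REMIT keeps one for each observation history. Their main theorem bounds an agent's overall regret by the sum of its positive node regrets.

Earlier work gives reasons for caution. An agent with a stochastic policy tree forgets its own actions. Under imperfect recall, optimality at each decision point differs from overall optimality [12], and CFR can stall with constant regret [7]. Regret matching also has difficulties in one-shot games with identical payoffs: it can take exponential time [1], and with simultaneous updates it can stay away from equilibrium forever [8, Theorem 1(iii)]. The last result already contradicts the limit theorem of [3] at horizon one. It does not affect the decomposition theorem, which is trivially true at that horizon.

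We show that the decomposition theorem itself is false. We therefore cannot offer a simpler proof of the published statement, and we give a short proof of a corrected one instead. The corrected statement is a form of the CFR theorem, and we do not claim the underlying identity as new. Farina et al. [4] prove the CFR theorem by a recursion on subtree regrets. Tian et al. [13] give an exact identity of the performance difference type [6]. The closest argument is that of Bai et al. [2, Lemma E.1], who replace a policy one level at a time. We apply the same idea one node at a time and define local regret directly as a difference of two payoffs. The proof then needs no belief updates, value recursion, or subtree regrets.

## BACKGROUND

### Dec-POMDPs

A Dec-POMDP has a finite state set $S$, an initial distribution, and finite action and observation sets $A_i,\Omega_i$ for each agent $i$. In state $s$, a joint action $a$ earns the common reward $R(s,a)$. It produces the next state and a joint observation with probability $P(s',\omega\mid s,a)$. An *episode* lasts $T$ steps.

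A *history* $h$ of agent $i$ is a sequence of fewer than $T$ of its own action-observation pairs. A *node* $n$ is a sequence of fewer than $T$ of its own observations. The nodes form a tree of size $N_i$. We say that $h$ *lies over* $n$ if deleting the actions from $h$ leaves $n$.

A *policy* $\pi_i$ assigns an action distribution to each history. It is a *tree policy* if this distribution depends only on the node. We write $u(\pi)$ for the expected total reward of a joint policy, and $Z=\max u-\min u$.

### Regret and REMIT

The overall regret of agent $i$ for a sequence $\pi^1,\dots,\pi^\tau$ is

$$R_i^\tau=\max_{\pi_i'}\frac1\tau\sum_{t=1}^\tau\big[u(\pi_i',\pi_{-i}^t)-u(\pi^t)\big].\tag{1}$$

A joint policy is a Nash equilibrium if no agent can raise $u$ alone. In both definitions it suffices to consider deviations to pure tree policies. Indeed, drawing all actions in advance expresses any policy as a mixture of pure ones, and under a pure policy the observations determine the actions.

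Let $\pi$ consist of tree policies. When agent $i$ is at node $n$, let $x$ denote the state together with the other agents' nodes. Let $b^\pi(x\mid n)$ be its conditional distribution. (Any distribution may be used at a node of probability zero. Our counterexamples have no such nodes.) Let $D^\pi(n,x,a)$ be the change in expected remaining reward from $(n,x)$ if agent $i$ plays $a$ now and follows $\pi_i$ afterwards. The *node regret* of [3, equation 4] is

$$R_i^\tau(n)=\max_a\frac1\tau\sum_{t=1}^\tau\rho^{\pi^t}(n,a),\qquad \rho^\pi(n,a)=\sum_x b^\pi(x\mid n)\,D^\pi(n,x,a).\tag{2}$$

In [3] the belief is written as conditional on a sequence of mixed strategies and observations. That sequence contains no realized actions, so this belief is $b^\pi(x\mid n)$.

REMIT starts from uniform tree policies, which we call $\pi^1$, and zero stored regrets. Each node stores the running average of $\rho^{\pi^t}(n,\cdot)$. All nodes update simultaneously by *regret matching* [5]: they play in proportion to the positive part $[\,\cdot\,]_+$ of the stored vector, and keep their strategy if no entry is positive. The termination test passes when all stored regrets are nonpositive and unchanged from the previous round.

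Theorems 1, 2 and 3 of [3] are, respectively, the following claims.

- **Claim A.** For every agent, $R_i^\tau\le\sum_n[R_i^\tau(n)]_+$.
- **Claim B.** If the termination test passes, the current joint policy is a Nash equilibrium.
- **Claim C.** If run forever, REMIT converges to a Nash equilibrium.

## LIMITS OF THE POLICY TREE REPRESENTATION

**Theorem 1.** *Claims A, B and C are false, even for runs of REMIT at horizon two.*

Examples 1 and 2 prove the theorem. Both are built from an $m\times m$ matrix $M$. Agent 1 has actions $1,\dots,m$ and a single observation. Any other agents have one action and one observation, so their regrets vanish. In the initial state $s_0$, action $a$ earns nothing and leads to an absorbing state $a$. In state $s\in\{1,\dots,m\}$, action $a$ earns $M_{sa}$. The horizon is $T=2$.

Agent 1's tree consists of a root and one child. If their strategies are $y$ and $z$, then $u=y^\top Mz$, the belief at the child is $y$, and

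$$\rho(\text{root},a)=(Mz)_a-u,\qquad \rho(\text{child},a)=(M^\top y)_a-u.$$

**Example 1.** Let $M$ be the $2\times2$ identity matrix. At the uniform policy, $u=1/2$ and every $\rho$ is zero. REMIT never moves, and its test passes after the first round. Playing action 1 twice earns 1, so the policy is not an equilibrium, and Claim A reads $1/2\le0$. All three claims fail.

**Example 2.** The failure of Claims A and C does not depend on ties. Let

$$M=\begin{pmatrix}3&2&2\\2&4&0\\2&0&4\end{pmatrix}.$$

In the first round, $u=19/9$ and both nodes have $\rho=(2/9,-1/9,-1/9)$. Both switch to action 1. From then on $u=3$ and both have $\rho=(0,-1,-1)$, so neither moves again. Playing action 2 twice earns 4. Hence the limit is not an equilibrium, and for every $\tau\geq 1$,

$$R_1^\tau=1+\frac{8}{9\tau},\qquad \sum_n[R_1^\tau(n)]_+=\frac4{9\tau}.$$

The sequence of policies is unchanged by small perturbations of $M$. It is also unchanged by the fading memory used in the experiments of [3].

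Every counterexample to Claim B must be stationary, like Example 1. Suppose a stored vector $Q$ has a positive entry. The node then plays in proportion to $[Q]_+$, so $[Q]_+\cdot\rho=0$. The next stored vector is $(1-\alpha)Q+\alpha\rho$ for some $\alpha\in(0,1)$. Its inner product with $[Q]_+$ is positive, so it also has a positive entry (compare [8, Lemma 2]). In exact arithmetic, the test can therefore pass only on a run that never leaves its initial policy. The terminations reported in [3] presumably reflect finite precision.

Claim A has a second defect, unrelated to forgetting. The next example uses a prescribed sequence of policies, which the argument in [3] allows.

**Example 3.** Let $T=2$, and let two agents have actions $\{1,2\}$. Agent 2 has a single observation, and its first action becomes the state. Agent 1 observes that state correctly with probability $3/4$. The only reward is 1, earned if agent 1's second action equals the state.

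In rounds $t=1,2$, let agent 2 play $t$ and let agent 1 play uniformly. Agent 1's root regret is zero. At either child, $\rho$ is $(1/2,-1/2)$ in round 1 and $(-1/2,1/2)$ in round 2, so those node regrets are zero too. Copying the observation, however, earns $3/4$ instead of $1/2$ in both rounds. Thus $R_1^2=1/4$.

The two defects correspond to two steps in the proof of Lemma 5 of [3]. First, the belief reached after a deviating action is identified with the belief reached under $\pi_i^t$. Second, an observation probability that depends on $t$ is moved outside the sum over $t$.

A different algorithm would not deliver the intended guarantee either. Let $L$ be the input length plus $\prod_iN_i$. The next result adapts the hardness of unobserved Markov decision processes [11] (proof in appendix).

**Theorem 2.** *Unless P = NP, no deterministic algorithm outputs joint tree policies $\pi^1,\dots,\pi^\tau$ in time polynomial in $L$ and $\tau$ while always guaranteeing $R_i^\tau\le q(L)/\sqrt\tau$ for a fixed polynomial $q$.*

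## REGRET DECOMPOSITION ALONG PATHS

The correction is to evaluate a node using the actions that the deviation takes on the way there. Let $h$ be a history of agent $i$. Let $\pi|_h$ be $\pi$ modified so that, at each proper prefix of $h$, agent $i$ plays the next action recorded in $h$. Let $\pi|_{h,a}$ also play $a$ at $h$. Define

$$r^\pi(h,a)=u(\pi|_{h,a})-u(\pi|_h),\qquad \widehat R_i^\tau(n)=\max_{h\text{ over }n}\ \max_a\ \frac1\tau\sum_{t=1}^\tau r^{\pi^t}(h,a).\tag{3}$$

With this node regret, the decomposition holds without restriction (proof in appendix).

**Theorem 3.** *Let $\pi$ be any joint policy and $\pi_i'$ a pure tree policy. Let $a_n$ be the action of $\pi_i'$ at node $n$, and $h_n$ the unique history over $n$ whose actions agree with $\pi_i'$. Then*

$$u(\pi_i',\pi_{-i})-u(\pi)=\sum_n r^\pi(h_n,a_n).\tag{4}$$

*Consequently, for every sequence of joint policies and every agent,*

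$$R_i^\tau\le\sum_n\widehat R_i^\tau(n).$$

To compare (3) with (2), let $\pi$ consist of tree policies and let $h$ lie over $n$. Let $p^\pi(h)$ be the probability that $h$ occurs under $\pi|_h$, and $b^\pi(x\mid h)$ the distribution of $x$ given that event. The policies $\pi|_{h,a}$ and $\pi|_h$ act alike unless $h$ occurs. If it does, their expected remaining rewards differ by $D^\pi(n,x,a)$. Therefore

$$r^\pi(h,a)=p^\pi(h)\sum_x b^\pi(x\mid h)\,D^\pi(n,x,a),\tag{5}$$

with the right side read as zero if $p^\pi(h)=0$. Thus $r$ is the counterfactual regret of [15]. Equation (2) changes its belief and omits its weight. Claim A holds when both changes are harmless (proof in appendix).

**Corollary 4.** *Claim A holds for agent $i$ and a sequence of joint tree policies if, for every node $n$ and history $h$ over $n$,*

*(a) $b^{\pi^t}(\cdot\mid h)=b^{\pi^t}(\cdot\mid n)$ whenever $p^{\pi^t}(h)>0$, and*

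*(b) $p^{\pi^t}(h)$ does not depend on $t$.*

Both hypotheses hold, for instance, if actions affect only rewards. Neither can be dropped: Examples 1 and 2 satisfy (b), and Example 3 satisfies (a).

For general Dec-POMDPs, the usual CFR guarantee takes the following form (proof in appendix).

**Theorem 5.** *Suppose every agent runs regret matching on $r^{\pi^t}(h,\cdot)$ at every history $h$. Then $R_i^\tau\le N_iZ\sqrt{|A_i|/\tau}$. If the policies converge, their limit is a Nash equilibrium.*

Convergence is a real hypothesis here, by the horizon-one example of [8]. For an unconditional result we use *inertia*, a standard device for learning in weakly acyclic games [9, 14], and apply it at each history.

**Algorithm 1.** Start from any pure joint policy $\pi$, and repeat:

1. Compute $r^\pi(h,a)$ for all agents, histories and actions.
2. If none is positive, return $\pi$.
3. Independently at each history with a positive entry, keep the current action with probability $1/2$. Otherwise draw a new action in proportion to $[r^\pi(h,\cdot)]_+$.

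This algorithm achieves the conclusions of Claims B and C (proof in appendix).

**Theorem 6.** *In every Dec-POMDP, Algorithm 1 stops after finitely many rounds with probability one, and it returns a pure Nash equilibrium.*

Unlike REMIT, both procedures work with all $\sum_{d<T}(|A_i||\Omega_i|)^d$ histories of each agent. We claim no useful bound on the running time of Algorithm 1.

## CONCLUSIONS

The node regrets of REMIT do not bound overall regret, and REMIT can settle on a policy that a single agent could improve. This does not dispute the benchmark policy values reported in [3], but it removes the equilibrium guarantee. Once node regret accounts for the path to the node, the decomposition is a telescoping sum. A natural next question is whether the benchmarks satisfy approximate versions of the hypotheses of Corollary 4, which might explain REMIT's good performance on them.

## APPENDIX

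### PROOF OF THEOREM 2

Take a CNF formula with $m$ clauses and $T$ variables. Use one agent, one observation, and the actions *true* and *false*. The initial state is $(c,1)$ for a uniformly random clause $c$. In state $(c,d)$, the action is read as the value of variable $d$. If this value satisfies $c$, the agent earns 1 and enters an absorbing state with no further reward. Otherwise it earns 0 and moves to $(c,d+1)$, or to the absorbing state if $d=T$.

The tree has $T$ nodes, so $L$ is polynomial in the size of the formula. A pure tree policy is a truth assignment, and its value is the fraction of clauses it satisfies.

Run the supposed algorithm with the least integer $\tau>(m\,q(L))^2$, so that $R_1^\tau<1/m$. If the formula is satisfiable, the average of the values $u(\pi^t)$ exceeds $1-1/m$. Otherwise every policy has value at most $1-1/m$. Each $u(\pi^t)$ can be computed in polynomial time by propagating the state distribution for $T$ steps. This decides satisfiability in polynomial time. □

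### PROOF OF THEOREM 3

Say that a policy of agent $i$ *follows* $h$ if, at each proper prefix of $h$, it plays the next action recorded in $h$.

**Lemma 7.** *Suppose $\sigma_i$ follows $h$ and agrees with $\pi_i$ at $h$ and all its extensions. Then switching $\sigma_i$ to action $a$ at $h$ changes $u(\sigma_i,\pi_{-i})$ by $r^\pi(h,a)$.*

**Proof:** The probability of an episode depends on agent $i$'s policy only at the histories that the episode visits. Episodes that miss $h$ therefore contribute nothing to the change. Episodes that visit $h$ visit only prefixes and extensions of $h$. On those histories, $(\sigma_i,\pi_{-i})$ agrees with $\pi|_h$ before the switch and with $\pi|_{h,a}$ after it. So every episode contributes the same amount to the change as to $u(\pi|_{h,a})-u(\pi|_h)$. □

Start from $\pi_i$ and visit the nodes, parents before children. At node $n$, switch the policy to $a_n$ at $h_n$. At that moment every proper prefix of $h_n$ has been switched, while $h_n$ and its extensions are untouched. By Lemma 7 the payoff changes by $r^\pi(h_n,a_n)$. The final policy behaves exactly like $\pi_i'$, so adding the changes gives (4).

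Now take a pure tree policy attaining the maximum in (1), and average (4) over $\pi=\pi^1,\dots,\pi^\tau$. The pair $(h_n,a_n)$ does not depend on $t$, so the term for node $n$ is at most $\widehat R_i^\tau(n)$. □

### PROOF OF COROLLARY 4

By (5), (a) and (b), we have $r^{\pi^t}(h,a)=p(h)\rho^{\pi^t}(n,a)$ with $p(h)\in[0,1]$ independent of $t$. Hence $\widehat R_i^\tau(n)\le[R_i^\tau(n)]_+$, and Theorem 3 applies. □

### PROOF OF THEOREM 5

We include the standard regret matching estimate [5]. Fix $h$, and put $r_t=r^{\pi^t}(h,\cdot)$ and $Q_t=r_1+\dots+r_t$, with $Q_0=0$. Each entry of $r_t$ has absolute value at most $Z$.

Since $u$ is affine in the distribution played at $h$, the vector $r_t$ has mean zero under that distribution. Regret matching therefore gives $[Q_{t-1}]_+\cdot r_t=0$, and in the Euclidean norm

$$\|[Q_t]_+\|^2\le\|[Q_{t-1}]_++r_t\|^2\le\|[Q_{t-1}]_+\|^2+|A_i|Z^2.$$

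Every entry of $Q_\tau/\tau$ is thus at most $Z\sqrt{|A_i|/\tau}$. The same bound holds for each $\widehat R_i^\tau(n)$, and Theorem 3 gives the first assertion.

If $\pi^t\to\pi$, continuity of $u$ gives, for every $i$ and $\pi_i'$,

$$u(\pi_i',\pi_{-i})-u(\pi)=\lim_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\big[u(\pi_i',\pi_{-i}^t)-u(\pi^t)\big]\le0.\qquad\square$$

### PROOF OF THEOREM 6

A returned policy has no positive $r^\pi(h,a)$, so it is a Nash equilibrium by (4).

For termination, let $W(\pi)=\sum_hu(\pi|_h)$, summed over the histories of all agents. Consider a *single switch*: one agent $i$ changes its action at one history $g$ to an action $a$ with $r^\pi(g,a)>0$. We show that this strictly increases $(u,W)$ in lexicographic order.

If $\pi_i$ follows $g$, then $u$ increases by Lemma 7. Otherwise, since $\pi_i$ is pure, $g$ cannot occur whatever the other agents do. Then $u$ and the other agents' terms in $W$ are unchanged. For a history $h$ of agent $i$ there are two cases.

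- If $g$ is a proper prefix of $h$, then $\pi|_h$ overrides the switch, and its term is unchanged.
- Otherwise $\pi|_h$ agrees with $\pi$ at $g$ and its extensions. If it follows $g$, its term increases by $r^\pi(g,a)$, by Lemma 7. If it does not, $g$ cannot occur under it, and its term is unchanged.

The term for $h=g$ increases, so $W$ increases.

Let $K$ be the number of pure joint policies. No policy repeats along a sequence of single switches, so such a sequence has fewer than $K$ steps. Let $H$ be the total number of histories. Whatever has happened so far, a round that does not stop makes exactly one switch with probability at least $2^{-H}$. Each block of $K$ rounds therefore stops the algorithm with conditional probability at least $2^{-HK}$. Hence the algorithm stops with probability one. □
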